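\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{Scaled Laplacian Preconditioners for Finite Element Convection-Diffusion Systems on quasi-uniform meshes: optimality in the Euclidean norm and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the diagonally scaled Laplacian preconditioner for convection-diffusion problems in dimension $d=2,3$, discretized by Lagrange elements of fixed degree on quasi-uniform meshes. The diffusion coefficient is uniformly positive and lies in $H^2\cap W^{1,\infty}$; the velocity is Lipschitz with nonnegative divergence. We prove that $k$ steps of left or right preconditioned GMRES reduce the Euclidean norm of the minimized residual by a factor $(Ck^{-1/d})^k$, with $C$ independent of the mesh size $h$ and of the right-hand side. Without convection, the factor for the conjugate gradient residual is $(C(k^{-2/d}+h))^k$. The bounds hold on every such mesh if the scaling uses nodal values of the coefficient, and on nearly symmetric meshes if it uses the matrix diagonal. Thus the GMRES quasi-optimality proved by Russo, Serra Capizzano and Tablino Possio, for constant coefficients on two structured meshes, becomes optimality for variable coefficients. In the plane, both exponents are sharp and $H^2$ cannot be replaced by $W^{2,p}$ with $p<2$. Nor can the symmetry assumption be dropped: with the matrix diagonal, reducing the true residual can take order $\log(1/h)/\log\log(1/h)$ steps, even for analytic data on uniform refinements of a fixed mesh.
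\end{abstract}

\section{Introduction}\label{sec:intro}
We consider Krylov solvers for the Finite Element systems $Au=b$ generated by
\begin{equation}\label{eq:pde}
\left\{\begin{array}{l}
\mathrm{div}\,(-a\nabla u+\beta u)=f\quad\text{in }\Omega\subset\mathbb R^d,\\
u_{|\partial\Omega}=0 .
\end{array}\right.
\end{equation}
The preconditioner is $P=WLW$, where $L$ is the stiffness matrix of the Laplacian and $W$ is a diagonal approximation of $\sqrt a$. In the \emph{algebraic scaling}, $W^2$ is the ratio between the diagonals of the diffusion matrix and of $L$. In the \emph{nodal scaling}, it contains the nodal values of $a$.

Russo, Serra Capizzano and Tablino Possio \cite{RST} analyzed the algebraic scaling for $a\in C^2$ and linear elements, on the equilateral mesh of a hexagon and on the uniform mesh of a square. They proved that the eigenvalues of $P^{-1}A$ are bounded, separated from zero and properly clustered at $1$. Hence the Preconditioned Conjugate Gradient (PCG) method is optimal in the energy norm. For the preconditioned GMRES (PGMRES) method they obtained quasi-optimality: for constant coefficients there is an eigenvector matrix with condition number of order $h^{-1}$, which leads to $O(\log(1/h))$ iterations. A factor $h^{-1}$ also separates their PCG estimate from the Euclidean stopping test used in their experiments.

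We remove this factor. Let $d=2,3$, let the meshes be quasi-uniform, and let $a\in H^2$ and $\beta$ satisfy (\ref{eq:hyp}) below. We use either the nodal scaling, or the algebraic scaling on meshes satisfying the symmetry condition (\ref{eq:sym}), which include those of \cite{RST}. Then, for every initial residual $r_0$,
\[
\frac{\|r_k\|_2}{\|r_0\|_2}\le
\begin{cases}
(Ck^{-1/d})^k&\text{for right PGMRES},\\
\big(C(k^{-2/d}+h)\big)^k&\text{for PCG, when }\beta=0,
\end{cases}
\]
and the first bound also holds for the preconditioned residual of left PGMRES (Theorems \ref{th:pcg} and \ref{th:gmres}). Three planar examples show what cannot be improved. The exponents of $k$ are sharp (Theorem \ref{th:sharp}). Without mesh symmetry, the algebraic scaling can fail to be optimal for the true residual (Theorem \ref{th:mesh}). Both scalings can fail if $a$ is only in $W^{2,p}$ for all $p<2$ (Theorem \ref{th:rough}).

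Superlinear bounds in energy-type norms are well known \cite{Winther,Moret,AK}; for recent rates in terms of Laplace eigenvalues see \cite{FKLR}. The usual passage to the Euclidean norm costs the square root of the condition number of a Gram matrix \cite{SS,GPS,NCL}, and the choice of norm can really affect the convergence \cite{MS}. The closest Euclidean results known to us are those of Manteuffel and Parter \cite{MP} and of Goldstein, Manteuffel and Parter \cite{GMP}. They concern $L^2$ condition numbers and singular value clusters when both matrices discretize elliptic operators; see also \cite{GPS} for small perturbations of the coefficients. Here $P$ is not a Galerkin matrix, and its discrete lower order term can be unbounded for analytic $a$. The size of this term governs our analysis.

Section \ref{sec:fem} fixes the discretization and the preconditioner. Section \ref{sec:upper} contains the spectral analysis and the convergence theorems. Section \ref{sec:lower} discusses complexity and proves the lower bounds, and Section \ref{sec:persp} lists open questions.

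\section{Finite Element approximation and Preconditioning Strategy}\label{sec:fem}
Let $\Omega$ be a bounded Lipschitz polygon or polyhedron in $\mathbb R^d$, $d\in\{2,3\}$. We always assume
\begin{equation}\label{eq:hyp}
a\in W^{1,\infty}(\Omega),\quad a\ge a_0>0,\qquad
\beta\in W^{1,\infty}(\Omega)^d,\quad \mathrm{div}\,\beta\ge0,
\end{equation}
and $f\in L^2(\Omega)$. The meshes are conforming, simplicial and quasi-uniform: each element has diameter at most $Ch$ and contains a ball of radius $ch$. Let $V_h\subset H^1_0(\Omega)$ be the Lagrange space of a fixed degree. We denote by $\mathbf x_i$ all the nodes, including those on the boundary, by $\varphi_i$ the nodal functions and by $\omega_i$ their supports. The $n$ interior nodes carry the unknowns.

The positive constants $c,C$ may depend on $\Omega$, the coefficients, the degree and the constants in the hypotheses. They never depend on $h$, on the indices $j,k$, or on the right-hand side. We write $X\sim Y$ for $cY\le X\le CY$. Standard Finite Element estimates are taken from \cite{BS}.

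For all nodes $i,j$ we set
\[
\Theta_{ij}=h^{-d}\!\int_\Omega a\nabla\varphi_j\cdot\nabla\varphi_i,\quad
L_{ij}=h^{-d}\!\int_\Omega\nabla\varphi_j\cdot\nabla\varphi_i,\quad
\Psi_{ij}=-h^{-d}\!\int_\Omega(\beta\cdot\nabla\varphi_i)\varphi_j .
\]
The matrices $\Theta,L,\Psi$ are the interior blocks, $A=\Theta+\Psi$, and $b_i=h^{-d}\int_\Omega f\varphi_i$. The factor $h^{-d}$ does not affect the iterates. We identify a vector with the corresponding function of $V_h$, and put
\[
(u,v)=h^d\sum_iu_iv_i,\qquad \|u\|_0=h^{d/2}\|u\|_2,\qquad \|u\|_1=\|\nabla u\|_{L^2}.
\]
Then $\|u\|_0\sim\|u\|_{L^2}$ and $c\|u\|_0\le\|u\|_1\le Ch^{-1}\|u\|_0$. Integration by parts gives $(\Psi u,u)\ge0$ and
\begin{equation}\label{eq:psi}
\|\Psi u\|_0+\|\Psi^Tu\|_0\le C\|u\|_1 .
\end{equation}

Let $w=\sqrt a$. A scaling $W=\mathrm{diag}(w_1,\dots,w_n)$ is \emph{admissible} if $w_i\ge c$ and $|w_i-w(\mathbf x_i)|\le Ch$. At boundary nodes we put $w_i=w(\mathbf x_i)$. The preconditioner is $P=WLW$, and the two scalings of interest are
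\[
w_i^2=a(\mathbf x_i)\quad\text{(nodal)},\qquad\qquad
w_i^2=\Theta_{ii}/L_{ii}\quad\text{(algebraic)}.
\]
Both are admissible, since $\Theta_{ii}/L_{ii}$ is an average of $a$ over $\omega_i$. The nodal scaling goes back to Concus and Golub \cite{CG}. The algebraic one was developed in \cite{Serra,ST,RST}, and it reappears as the Green--Jacobi preconditioner of \cite{Lad}.

The idea of \cite{CG} is the Liouville transformation. If $w$ is regular enough and $u,v\in H_0^1(\Omega)$, then
\begin{equation}\label{eq:liou}
\int_\Omega a\nabla u\cdot\nabla v-\int_\Omega\nabla(wu)\cdot\nabla(wv)
=-\int_\Omega\nabla w\cdot\nabla(wuv)=\int_\Omega (w\Delta w)\,uv .
\end{equation}
We define the discrete counterpart of $w\Delta w$ at the interior nodes by
\[
g_i=-w_i\sum_jL_{ij}w_j ,
\]
where the sum runs over all nodes. Our main hypothesis is
\begin{equation}\label{eq:H}
\|g\|_0\le C\quad\text{uniformly in }h .
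\end{equation}

Finally, we set
\[
E=A-P,\qquad T=AP^{-1},\qquad K=T-I=EP^{-1},\qquad (r,r')_*=(P^{-1}r,r').
\]
Euclidean singular values, in decreasing order, are denoted by $\sigma_j$. The singular values of $K$ for $(\cdot,\cdot)_*$ are $s_j=\sigma_j(P^{-1/2}EP^{-1/2})$. By $r_k$ we always mean the true residual of the $k$th iterate. For all the methods considered, $r_k=p(T)r_0$ with $\deg p\le k$ and $p(0)=1$. Right PGMRES minimizes $\|r_k\|_2$, while left PGMRES minimizes $\|P^{-1}r_k\|_2$. We use Moret's estimate \cite{Moret}: for an invertible matrix $X$ and any inner product, with the corresponding norms and singular values,
\begin{equation}\label{eq:moret}
\min_{\deg p\le k,\ p(0)=1}\|p(X)r\|\le\|X^{-1}\|^k\prod_{j=1}^k\sigma_j(X-I)\;\|r\| .
\end{equation}

\section{Spectral analysis and Euclidean convergence on quasi-uniform meshes}\label{sec:upper}
Throughout this section the scaling is admissible. We begin with the estimates in the energy norm, which do not require (\ref{eq:H}).

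\begin{lemma}\label{lem:energy}
We have $(Pu,u)\sim\|u\|_1^2$, and the $j$th smallest eigenvalue of $P$ is at least $cj^{2/d}$. Moreover,
\[
s_j\le Cj^{-1/d},\qquad (Tr,r)_*\ge c\|r\|_*^2 .
\]
In particular, $\|r\|_*\sim\|P^{-1}r\|_1$ and $ch\|r\|_0\le\|r\|_*\le C\|r\|_0$.
\end{lemma}

\begin{proof}
Since $\nabla(Wu)-w\nabla u=\sum_i(w_i-w)u_i\nabla\varphi_i$, admissibility gives
\[
\|\nabla(Wu)-w\nabla u\|_{L^2}\le C\|u\|_0 .
\]
Together with $\|Wu\|_0\sim\|u\|_0$ and the Poincar\'e inequality, this yields $(Pu,u)=\|Wu\|_1^2\sim\|u\|_1^2$. The eigenvalue bound follows from the min-max principle and Weyl's law for the Dirichlet Laplacian. The lower bound for $T$ follows from $(Au,u)\ge a_0\|u\|_1^2$.

The displayed estimate and (\ref{eq:psi}) also give
\[
|(Eu,v)|\le C(\|u\|_0\|v\|_1+\|u\|_1\|v\|_0).
\]
On the orthogonal complement of the first $j-1$ eigenvectors of $P$ we have $\|u\|_0\le Cj^{-1/d}\|u\|_1$. The compression of $P^{-1/2}EP^{-1/2}$ to this subspace therefore has norm at most $Cj^{-1/d}$. It differs from the full matrix by a matrix of rank at most $2j-2$, so $s_{2j-1}\le Cj^{-1/d}$.
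\end{proof}

The next lemma is a discrete form of (\ref{eq:liou}). It takes the place of the Taylor expansions of \cite{RST} and needs no mesh symmetry.

\begin{lemma}\label{lem:split}
Let $G=\mathrm{diag}(g)$. Then $\Theta-P=G+B$, where $B$ is symmetric and $|(Bu,v)|\le Ch\|u\|_1\|v\|_1$. Consequently
\begin{equation}\label{eq:split}
E=G+R,\qquad \|Ru\|_0+\|R^Tu\|_0\le C\|u\|_1 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $u,v$ by zero at the boundary nodes, and let all sums run over all nodes. Put $m_{ij}=\Theta_{ij}-w_iw_jL_{ij}$. Since $\sum_j\Theta_{ij}=0$,
\[
((\Theta-P)u)_i=g_iu_i+\sum_jm_{ij}(u_j-u_i).
\]
The last sum defines $B$, and by symmetry
\[
(Bu,v)=-\frac{h^d}2\sum_{i,j}m_{ij}(u_i-u_j)(v_i-v_j).
\]
Now $m_{ij}=h^{-d}\int(a-w_iw_j)\nabla\varphi_i\cdot\nabla\varphi_j=O(h^{-1})$, and it vanishes unless $i,j$ share an element. Summed over such pairs, $h^{d-2}\sum|u_i-u_j|^2\le C\|u\|_1^2$. This proves the bound on $B$. For $R=B+\Psi$, use $h\|v\|_1\le C\|v\|_0$ and (\ref{eq:psi}).
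\end{proof}

We measure the asymmetry of the patch of an interior node by the vector
\[
\xi_i=\int_{\omega_i}(\mathbf x-\mathbf x_i)|\nabla\varphi_i|^2\Big/\int_{\omega_i}|\nabla\varphi_i|^2 .
\]
A mesh family is \emph{nearly symmetric} if
\begin{equation}\label{eq:sym}
h^d\sum_i|\xi_i|^2\le Ch^4 .
\end{equation}
For linear elements $\xi_i=0$ when the patch is symmetric about $\mathbf x_i$, as on both meshes of \cite{RST}. Condition (\ref{eq:sym}) then survives displacements of the vertices of size $O(h^2)$. In the plane it also allows a bounded number of arbitrary patches, since always $|\xi_i|\le Ch$.

\begin{lemma}\label{lem:H}
Let $a\in H^2(\Omega)$. Then \emph{(\ref{eq:H})} holds for the nodal scaling on every quasi-uniform mesh family, and for the algebraic scaling on every nearly symmetric one.
\end{lemma}

\begin{proof}
By (\ref{eq:hyp}), also $w\in H^2(\Omega)$. For an interior node $i$ and an affine function $\ell$,
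\begin{equation}\label{eq:affine}
\sum_jL_{ij}\ell(\mathbf x_j)=h^{-d}\int_\Omega\nabla\ell\cdot\nabla\varphi_i=0 .
\end{equation}
Since $d\le3$, the Bramble--Hilbert lemma provides $\ell$ with $|w-\ell|\le Ch^{2-d/2}|w|_{H^2(\omega_i)}$ on $\omega_i$. For the nodal scaling we obtain $|g_i|\le Ch^{-d/2}|w|_{H^2(\omega_i)}$, and (\ref{eq:H}) follows by summation.

For the algebraic scaling, approximate $a$ in the same way by its averaged Taylor polynomial, whose gradient is bounded. This gives
\[
|w_i-w(\mathbf x_i)|\le C|w_i^2-a(\mathbf x_i)|\le C|\xi_i|+Ch^{2-d/2}|a|_{H^2(\omega_i)} .
\]
By (\ref{eq:sym}), the two scalings differ by $O(h^2)$ in $\|\cdot\|_0$. Since $\|L\|_2\le Ch^{-2}$, the vectors $(g_i/w_i)$ of the two scalings differ by $O(1)$ in that norm.
\end{proof}

The last preliminary step connects the two norms.

\begin{lemma}\label{lem:agmon}
There is $\theta\in(0,1)$ such that
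\begin{equation}\label{eq:agmon}
\|P^{-1}r\|_\infty\le C\|r\|_*^\theta\|r\|_0^{1-\theta}\le C\|r\|_0 .
\end{equation}
If \emph{(\ref{eq:H})} holds, then for every $\eta>0$, with $\kappa=(1-\theta)/\theta$,
\begin{equation}\label{eq:ehrling}
\|Kr\|_0\le\frac\eta2\|r\|_0+C\eta^{-\kappa}\|r\|_* .
\end{equation}
\end{lemma}

\begin{proof}
The vector $y=WP^{-1}r$ satisfies $Ly=W^{-1}r$ and $\|y\|_1=\|r\|_*$. Define $\phi\in V_h$ by $\int\phi v=(W^{-1}r,v)$ for all $v\in V_h$, so that $\|\phi\|_{L^2}\le C\|r\|_0$. Then $y$ is the Galerkin approximation of the solution $z\in H_0^1$ of $-\Delta z=\phi$.

On a Lipschitz polygon or polyhedron there is $s\in(\frac12,1)$ with $\|z\|_{H^{1+s}}\le C\|\phi\|_{L^2}$ \cite{Dauge}. Put $1/\rho=1/2-s/d$. Then $d<\rho<\infty$ and $H^{1+s}\subset W^{1,\rho}$. If $z_h$ is the Scott--Zhang interpolant of $z$, the inverse inequality and C\'ea's lemma give
\[
\|\nabla y\|_{L^\rho}\le Ch^{-s}\|y-z_h\|_1+\|\nabla z_h\|_{L^\rho}\le C\|r\|_0 .
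\]
Fix $\rho'\in(d,\rho)$. We have $\|y\|_\infty\le C\|\nabla y\|_{L^{\rho'}}$, and interpolation between $L^2$ and $L^\rho$ proves (\ref{eq:agmon}). By (\ref{eq:split}),
\[
\|Kr\|_0\le\|g\|_0\|P^{-1}r\|_\infty+C\|r\|_*\le C\|r\|_*^\theta\|r\|_0^{1-\theta},
\]
and Young's inequality gives (\ref{eq:ehrling}).
\end{proof}

\subsection{Diffusion Equations}
PCG does not minimize $\|r_k\|_2$, so a comparison polynomial cannot be used to bound this norm. We estimate the PCG polynomial itself, by applying (\ref{eq:ehrling}) along its Horner scheme.

\begin{theorem}\label{th:pcg}
Let $\beta=0$ and assume \emph{(\ref{eq:H})}. For $\varepsilon\ge Ch$, at most $C\varepsilon^{-d/2}$ eigenvalues of $P^{-1}A$ lie outside $[1-\varepsilon,1+\varepsilon]$. For every $r_0$ and $k\ge1$, the PCG residuals satisfy
\begin{equation}\label{eq:pcg}
\|r_k\|_2\le\big(C(k^{-2/d}+h)\big)^k\|r_0\|_2 .
\end{equation}
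For linear elements on the two meshes of \emph{\cite{RST}}, with $a\in C^2(\overline\Omega)$ and the nodal or algebraic scaling, the term $h$ and the restriction on $\varepsilon$ can be omitted.
\end{theorem}

\begin{proof}
Let $V=\sum_i|g_i|\mathbf 1_{\omega_i}$. Then $\|V\|_{L^2}\le C$ and $|(Gu,u)|\le C\int Vu^2$. We use the following estimate of Birman and Solomyak \cite{BirSol}: if $0\le V\in L^p(\Omega)$ with $p>d/2$, the $j$th largest eigenvalue of $\int Vu^2/\int|\nabla u|^2$ on $H_0^1(\Omega)$ is at most $C\|V\|_{L^p}j^{-2/d}$. Take $p=2$. By Lemmas \ref{lem:energy} and \ref{lem:split}, $|(Eu,u)|\le C(j^{-2/d}+h)(Pu,u)$ on a subspace of codimension at most $j-1$. Applying the min-max principle to $E$ and to $-E$, we find
\begin{equation}\label{eq:sj}
s_j\le C(j^{-2/d}+h),
\end{equation}
which proves the eigenvalue count.

On the meshes of \cite{RST}, reflection about the midpoint $\mathbf m$ of $\mathbf x_i$ and $\mathbf x_j$ exchanges $\varphi_i$ and $\varphi_j$. For neighbouring nodes this gives $\Theta_{ij}=a(\mathbf m)L_{ij}+O(1)$ and $w_iw_j=a(\mathbf m)+O(h^2)$. Hence $\|E\|_2\le C$, as in \cite[Lemma 3.3]{RST}, and (\ref{eq:sj}) holds without $h$.

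To prove (\ref{eq:pcg}) we may assume $r_k\ne0$. The matrix $K$ is self-adjoint for $(\cdot,\cdot)_*$. Let $K_k$ be its compression to $\mathrm{span}\{r_0,\dots,K^{k-1}r_0\}$, with eigenvalues $\nu_1,\dots,\nu_k$ ordered by decreasing modulus. Then $|\nu_l|\le s_l$ and $1+\nu_l\ge c$. The roots of the PCG polynomial are the Ritz values $1+\nu_l$, so
\[
r_k=\frac{(-1)^k\chi(K)r_0}{\prod_l(1+\nu_l)},\qquad
\chi(t)=\prod_{l=1}^k(t-\nu_l)=\sum_{j=0}^k\gamma_jt^j .
\]
Define $\chi_j(t)=\sum_{i\ge j}\gamma_it^{i-j}$ and $z_j=\chi_j(K)r_0$. Thus
\[
z_0=\chi(K)r_0,\qquad z_j=\gamma_jr_0+Kz_{j+1},\qquad z_{k+1}=0 .
\]
Put $\eta=k^{-2/d}$ and $M=\prod_l(\eta+|\nu_l|)$. Apply Cauchy's estimates on $|t|=\eta$ to $\chi$ and to
\[
\prod_{i\ne l}(t-\nu_i)=\sum_{j=0}^{k-1}\chi_{j+1}(\nu_l)\,t^j .
\]
They give $|\gamma_j|\le\eta^{-j}M$ and $|\chi_{j+1}(\nu_l)|\le\eta^{-j-1}M$. Since $\deg\chi_{j+1}\le k-1$, we have $z_{j+1}=\chi_{j+1}(K_k)r_0$, and therefore $\|z_{j+1}\|_*\le\eta^{-j-1}M\|r_0\|_*$. By (\ref{eq:ehrling}),
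\[
\|z_j\|_0\le\frac\eta2\|z_{j+1}\|_0+C\eta^{-j-1-\kappa}M\|r_0\|_0,\qquad 0\le j\le k .
\]
Iterating this inequality, we obtain $\|z_0\|_0\le2C\eta^{-1-\kappa}M\|r_0\|_0$. Finally $\eta^{-1-\kappa}\le C^k$, and by (\ref{eq:sj}) and $k^k\le e^kk!$,
\[
M\le\prod_{l=1}^kC(k/l)^{2/d}(k^{-2/d}+h)\le\big(C(k^{-2/d}+h)\big)^k .
\]
If (\ref{eq:sj}) holds without $h$, so does this bound.
\end{proof}

Since $r_k=0$ for $k\ge n$, and $h\le Cn^{-1/d}$, the factor in (\ref{eq:pcg}) can always be replaced by $(Ck^{-1/d})^k$.

\subsection{Convection-Diffusion Equations}
We now reach the main result. It strengthens the clustering in \cite[Theorem 3.7]{RST} and makes the eigenvector estimate of \cite[Theorem 3.8]{RST} unnecessary.

\begin{theorem}\label{th:gmres}
Assume \emph{(\ref{eq:H})}; for instance, let $a\in H^2(\Omega)$ and use the nodal scaling, or the algebraic scaling on nearly symmetric meshes. For $X=AP^{-1}$ and for $X=P^{-1}A$,
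\begin{equation}\label{eq:sv}
\sigma_j(X-I)\le Cj^{-1/d},\qquad\|X^{-1}\|_2\le C .
\end{equation}
For every $\varepsilon>0$, at most $C\varepsilon^{-d}$ eigenvalues of $X$ lie at distance greater than $\varepsilon$ from $1$. For every $r_0$ and $k\ge1$,
\begin{align*}
\|r_k\|_2&\le(Ck^{-1/d})^k\|r_0\|_2&&\text{for right PGMRES},\\
\|P^{-1}r_k\|_2&\le(Ck^{-1/d})^k\|P^{-1}r_0\|_2&&\text{for left PGMRES}.
\end{align*}
\end{theorem}

\begin{proof}
Write $K=RP^{-1}+GP^{-1}$. By (\ref{eq:split}) and Lemma \ref{lem:energy}, $\|RP^{-1/2}\|_2\le C$, and so
\[
\sigma_j(RP^{-1})\le C\sigma_j(P^{-1/2})\le Cj^{-1/d}.
\]
By (\ref{eq:agmon}), every row of $P^{-1}$ has Euclidean norm at most $Ch^{d/2}$. The Frobenius norm of $GP^{-1}$ is therefore at most $C\|g\|_0$, whence $\sigma_j(GP^{-1})\le Cj^{-1/2}\le Cj^{-1/d}$. The inequality $\sigma_{2j-1}(Y+Z)\le\sigma_j(Y)+\sigma_j(Z)$ gives the first part of (\ref{eq:sv}) for $X=T$.

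Next, $\|r\|_*\le C\|Tr\|_*\le C\|Tr\|_0$ by Lemma \ref{lem:energy}. Using (\ref{eq:ehrling}) with $\eta=1$,
\[
\|r\|_0\le\|Tr\|_0+\|Kr\|_0\le C\|Tr\|_0+\tfrac12\|r\|_0 .
\]
Hence $\|T^{-1}\|_2\le C$. All these estimates remain true with $A^T$ in place of $A$, because (\ref{eq:split}) covers $R^T$. Since $(P^{-1}A)^T=A^TP^{-1}$, (\ref{eq:sv}) follows for $X=P^{-1}A$.

Consequently $\prod_{j\le k}\sigma_j(X-I)\le(Ck^{-1/d})^k$. By Weyl's product inequality, the $k$th largest eigenvalue modulus of $X-I$ is at most $Ck^{-1/d}$. The residual bounds follow from (\ref{eq:moret}).
\end{proof}

Away from the boundary, (\ref{eq:H}) is also necessary for (\ref{eq:sv}). The next result shows this, and bounds the loss when (\ref{eq:H}) fails.

\begin{proposition}\label{pr:general}
Let the scaling be admissible.

\emph{(i)} If $\Omega'\Subset\Omega$ and $g'$ is the restriction of $g$ to the nodes in $\Omega'$, then $\|AP^{-1}\|_2\ge c\|g'\|_0-C$, with constants depending on $\Omega'$.

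\emph{(ii)} Right PGMRES, and PCG when $\beta=0$, satisfy $\|r_k\|_2\le h^{-1}(Ck^{-1/d})^k\|r_0\|_2$. Hence $O(\log(1/h)/\log\log(1/h))$ steps suffice for any fixed tolerance.
\end{proposition}

\begin{proof}
Take $\phi\in C_c^\infty(\Omega)$ equal to $1$ on $\Omega'$, and $u_i=\phi(\mathbf x_i)/w_i$. Then $\|Pu\|_0\le C$ by (\ref{eq:affine}), and $\|u\|_1\le C\|Wu\|_1\le C$. By (\ref{eq:split}), $\|Au\|_0\ge c\|g'\|_0-C$, which gives (i).

For (ii), apply (\ref{eq:moret}) with $(\cdot,\cdot)_*$ and use Lemma \ref{lem:energy} to change norms. For PCG, note that the minimized quantity $(A^{-1}r,r)$ is equivalent to $\|r\|_*^2$.
\end{proof}

For linear elements and small $h$, the results of this section persist with barycentric quadrature. This rule replaces $a$ and $\beta$ by their values at the barycenters. The bound $m_{ij}=O(h^{-1})$ is unchanged, and affine functions are still integrated exactly. The form $(\Psi u,v)$ changes by at most $Ch\|u\|_0\|v\|_1$, which preserves (\ref{eq:psi}) and, for small $h$, coercivity.

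\section{Test problems and lower bounds}\label{sec:lower}
Our tests are analytical. We take $\Omega=(0,1)^2$, linear elements, exact integration and zero initial guess. All meshes consist of rectangles cut by the diagonal of positive slope, and the \emph{uniform} mesh consists of squares of side $h$. A \emph{$k$-step residual} is any vector $p(T)b$ with $p$ real, $\deg p\le k$ and $p(0)=1$.

When $\beta=0$ we compare $P$ and $E$ with the forms
\[
\mathcal P(u,v)=\int_\Omega\nabla(wu)\cdot\nabla(wv),\qquad
\mathcal E(u,v)=\int_\Omega q\,a\,uv,\qquad q=\Delta w/w .
\]
Let $\delta_h=\sup_{u\in V_h}\|\nabla(Wu-wu)\|_{L^2}/\|u\|_1$. By (\ref{eq:liou}), for $u,v\in V_h$,
\begin{equation}\label{eq:forms}
|(Pu,v)-\mathcal P(u,v)|+|(Eu,v)-\mathcal E(u,v)|\le C\delta_h\|u\|_1\|v\|_1 .
\end{equation}
To estimate $\delta_h$, let $w_h=\sum_iw_i\varphi_i$ and let $u_e$ be the mean of $u$ on an element $e$. On $e$ we have $Wu-wu=u_e(w_h-w)+\sum_i(w_i-w)(u_i-u_e)\varphi_i$, so
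\begin{equation}\label{eq:delta}
\|\nabla(Wu-wu)\|_{L^2}^2\le C\sum_e\|\nabla(w_h-w)\|_{L^\infty(e)}^2\|u\|_{L^2(e)}^2+Ch^2\|u\|_1^2 .
\end{equation}

\subsection{Complexity issues}
Each step requires a sparse product, two diagonal scalings and a solve with $L$. Given a Poisson solver of linear cost, Theorems \ref{th:pcg} and \ref{th:gmres} therefore give total cost $O(n)$ for every fixed tolerance. The following result identifies the dependence on the tolerance. The eigenvalue formula in case (i) is known; see \cite[Section 2.5.2]{FKLR}.

\begin{theorem}\label{th:sharp}
On the uniform mesh, with the nodal or algebraic scaling, consider
\[
\text{\emph{(i)} } a=1,\ \beta=(1,0),\ \alpha=\tfrac12;\qquad
\text{\emph{(ii)} } a=e^{x+y},\ \beta=0,\ \alpha=1 .
\]
For each $k\ge2$ and all sufficiently small $h$ there is a real $b\ne0$ such that every $k$-step residual $r$ satisfies
\[
\min\left\{\frac{\|r\|_2}{\|b\|_2},\frac{\|P^{-1}r\|_2}{\|P^{-1}b\|_2}\right\}
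\ge\left(\frac{c\,k^{-\alpha}}{\log k}\right)^k .
\]
Hence the number of steps needed to reach the tolerance $\tau$, maximized over $h$ and $b$, is
\[
\Big(\frac1\alpha+o(1)\Big)\frac{\log(1/\tau)}{\log\log(1/\tau)},\qquad\tau\to0,
\]
for PGMRES in case \emph{(i)} and for PCG in case \emph{(ii)}.
\end{theorem}

\begin{proof}
For $(\cdot,\cdot)_*$, the matrix $K$ is skew-adjoint in case (i) and self-adjoint in case (ii). Let $\psi$ be a Dirichlet eigenfunction of the square, with eigenvalue $\lambda=\pi^2N$, where $N$ is a sum of two positive squares. In case (i), $u=e^{\mathrm i\sqrt\lambda x}\psi$ satisfies $\partial_xu=-\mu\Delta u$ with $\mu=\mathrm i/(2\sqrt\lambda)$. In case (ii), $q=1/2$, and $u=\psi/w$ satisfies $\mathcal E(u,\cdot)=\mu\mathcal P(u,\cdot)$ with $\mu=1/(2\lambda)$. Each such $\mu$ is a limit of eigenvalues of $K$ as $h\to0$. This follows from the min-max principle, together with (\ref{eq:forms}) and $\delta_h=O(h)$ in case (ii).

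By Landau's theorem \cite{Landau}, the number of sums of two squares up to $Z$ is asymptotic to a positive multiple of $Z/\sqrt{\log Z}$. Discarding the perfect squares, we find $k+1$ distinct values of $N$ below $Z=Ck\sqrt{\log k}$. For small $h$, the matrix $K$ thus has eigenvalues $\mu_0,\dots,\mu_k$ with
\[
cZ^{-\alpha}\le|\mu_j|\le C,\qquad|\mu_i-\mu_j|\ge c|i-j|Z^{-1-\alpha}.
\]
Let $b$ be the sum of corresponding $\|\cdot\|_*$-normalized eigenvectors. We take them real in case (ii), and add their conjugates in case (i). Then $\|b\|_*^2\le2k+2$ and $\|p(T)b\|_*\ge\max_j|p(1+\mu_j)|$. Lagrange interpolation gives
\[
1=p(0)\le\max_j|p(1+\mu_j)|\sum_{j=0}^k\frac{(CZ^{1+\alpha})^k}{j!\,(k-j)!}.
\]
Hence $\max_j|p(1+\mu_j)|\ge(ckZ^{-1-\alpha})^k\ge(ck^{-\alpha}/\log k)^k$.

It remains to change norms. In both cases $\|g\|_\infty\le C$, so (\ref{eq:split}) gives $\|Eu\|_0+\|E^Tu\|_0\le C\|u\|_1$. Therefore $\|Kr\|_0\le C\|r\|_*$ and, by duality, $\|Kr\|_*\le C\|P^{-1}r\|_0$. On the span of the chosen eigenvectors, $K^{-1}$ has $\|\cdot\|_*$-norm at most $CZ^\alpha$. On this span, consequently,
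\[
c\|r\|_*\le\|r\|_0\le CZ^\alpha\|r\|_*,\qquad
cZ^{-\alpha}\|r\|_*\le\|P^{-1}r\|_0\le C\|r\|_* .
\]
The factors $Z^\alpha$ and $\sqrt{2k+2}$ are absorbed in $c^k$. The iteration count follows by comparison with the upper bound $(Ck^{-\alpha})^k$ of Theorems \ref{th:pcg} and \ref{th:gmres}.
\end{proof}

Counting the same eigenvalues with multiplicity shows that the outlier bounds $C\varepsilon^{-2}$ and $C\varepsilon^{-1}$ of Section \ref{sec:upper} are also sharp in the plane.

\subsection{Loss of optimality}
Let $\beta=0$. We put $v_h^j=P^{-1}K^jb$, so that $Pv_h^0=b$ and $Pv_h^{j+1}=Ev_h^j$. The continuous counterparts $v^j\in H_0^1(\Omega)$ are defined by
\[
-\Delta(wv^0)=f/w,\qquad-\Delta(wv^{j+1})=q\,wv^j .
\]
Equivalently, $\mathcal P(v^0,\phi)=\int f\phi$ and $\mathcal P(v^{j+1},\cdot)=\mathcal E(v^j,\cdot)$. Strang's first lemma and (\ref{eq:forms}) give, with $v^{-1}=v_h^{-1}=0$,
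\begin{equation}\label{eq:strang}
\|v_h^j-v^j\|_1\le C\Big(\|v_h^{j-1}-v^{j-1}\|_1+\delta_h(\|v^{j-1}\|_1+\|v^j\|_1)+\inf_{\phi\in V_h}\|v^j-\phi\|_1\Big).
\end{equation}
Let $r=p(T)b$ be the $k$-step residual of least Euclidean norm. Expanding $p$ about $1$, we write
\begin{equation}\label{eq:expand}
r=p(1)b+Ev_h,\qquad v_h=\sum_{j=0}^{k-1}\gamma_jv_h^j,\qquad|\gamma|=\sum_j|\gamma_j| .
\end{equation}
Since $p(0)=1$ and $\|r\|_0\le\|b\|_0$,
\begin{equation}\label{eq:apriori}
|p(1)-1|\le|\gamma|,\qquad\|Ev_h\|_0\le(2+|\gamma|)\|b\|_0 .
\end{equation}
In both examples below, $g$ is so large near a line that (\ref{eq:apriori}) forces $\gamma\to0$.

For the first example let $h=2^{-m}$, $m\ge2$. The vertical step is $h$, and the horizontal step is $h$ for $x<1/2$ and $2h$ for $x>1/2$. These meshes are the successive midpoint refinements of the one with $m=2$.

\begin{theorem}\label{th:mesh}
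On these meshes take the algebraic scaling, $a=e^{x+y}$, $\beta=0$ and
\[
f=\sqrt a\,\sin(\pi x)\sum_{l\ge1}2^{-l}\sin(l\pi y).
\]
If $k\le\frac17\log(1/h)/\log\log(1/h)$, every $k$-step residual satisfies $\|r\|_2\ge(1-o(1))\|b\|_2$ as $h\to0$. Thus, for each fixed tolerance in $(0,1)$, the iteration counts of PCG and right PGMRES have exact order $\log(1/h)/\log\log(1/h)$. With the nodal scaling they are bounded.
\end{theorem}

\begin{proof}
Let $\Gamma=\{x=1/2\}$. At the nodes off $\Gamma$ we have $\xi_i=0$. Consider an interior node of $\Gamma$. If the horizontal step on its right is $\varrho h$, the three triangles on that side contribute $\varrho+1/\varrho$ to $\int|\nabla\varphi_i|^2$. They contribute $h(\frac12+\frac{\varrho^2}3,\frac\varrho6)$ to its first moment about $\mathbf x_i$. The left side is obtained by point reflection. With $\varrho=2$ on the right and $\varrho=1$ on the left, we find $\xi_i=h(\frac29,\frac1{27})$. Hence
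\[
w_i=w(\mathbf x_i)+\tfrac7{54}h\zeta_i+O(h^2),
\]
where $\zeta_i=w(\mathbf x_i)$ at the interior nodes of $\Gamma$, and $\zeta_i=0$ at all other nodes.

The off-diagonal entries $L_{ij}$ are nonpositive, the full rows sum to zero, and a node of $\Gamma$ is coupled to its left neighbour by $-h^{-2}$. Thus $\sum_jL_{ij}\zeta_j\ge h^{-2}(w(\mathbf x_i)-Ch)$ on $\Gamma$. By (\ref{eq:affine}), for small $h$ we get $|g_i|\ge c/h$ on $\Gamma$, and $|g_i|\le C$ outside the strip $S=\{|x-1/2|\le2h\}$. Now (\ref{eq:split}) implies
\begin{equation}\label{eq:trace}
\|Eu\|_0\ge ch^{-1/2}\|u\|_{L^2(\Gamma)}-C\|u\|_1,\qquad u\in V_h .
\end{equation}
Moreover, $\nabla(w_h-w)$ is $O(1)$ in $S$ and $O(h)$ elsewhere, and $\|u\|_{L^2(S)}^2\le Ch\|u\|_1^2$. So $\delta_h\le Ch^{1/2}$ by (\ref{eq:delta}).

With $\lambda_l=\pi^2(1+l^2)$ and $\mu_l=1/(2\lambda_l)$ we have
\[
wv^j=\sin(\pi x)\sum_{l\ge1}2^{-l}\lambda_l^{-1}\mu_l^j\sin(l\pi y).
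\]
These functions are bounded in $H^2$ uniformly in $j$. Hence (\ref{eq:strang}) gives $\|v_h^j-v^j\|_1\le C^{j+1}h^{1/2}$, and in particular $\|v_h\|_1\le C^k|\gamma|$.

Put $v=\sum_j\gamma_jv^j$ and $Q(t)=\sum_j\gamma_jt^j$. The points $\mu_1,\dots,\mu_k\in(0,1)$ are separated by at least $ck^{-3}$. Lagrange interpolation therefore gives $|\gamma|\le(Ck)^{3k}\max_{l\le k}|Q(\mu_l)|$. By Parseval's identity on $\Gamma$, after enlarging $C$,
\[
\|v\|_{L^2(\Gamma)}\ge c\max_{l\le k}2^{-l}\lambda_l^{-1}|Q(\mu_l)|\ge(Ck)^{-3k}|\gamma| .
\]
By (\ref{eq:trace}) and the trace inequality for $v_h-v$,
\[
\|Ev_h\|_0\ge\big(h^{-1/2}(Ck)^{-3k}-C^k\big)|\gamma|\ge h^{-1/15}|\gamma|
\]
for small $h$. Here we used that $(Ck)^{3k}\le h^{-3/7}$ and $C^k=h^{-o(1)}$ in the stated range of $k$. Since $\|b\|_0\sim1$, (\ref{eq:apriori}) gives $|\gamma|\le Ch^{1/15}$, and so $\|v_h\|_1\to0$.

By (\ref{eq:expand}) and (\ref{eq:split}), the restriction of $r-b$ to the nodes outside $S$ has $\|\cdot\|_0$-norm at most $C(|\gamma|+\|v_h\|_1)=o(1)$. The restriction of $b$ to $S$ has norm $O(h^{1/2})$. This proves the lower bound. The upper bounds follow from Proposition \ref{pr:general} and from Theorems \ref{th:pcg} and \ref{th:gmres}.
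\end{proof}

The second example uses a test coefficient of \cite{RST}. It belongs to $C^1(\overline\Omega)$ and to $W^{2,p}(\Omega)$ for every $p<2$, but not to $H^2(\Omega)$.

\begin{theorem}\label{th:rough}
On the uniform mesh take $a=\exp(x+|y-1/2|^{3/2})$, $\beta=0$, and the nodal or algebraic scaling. For every $k\ge1$ there is a continuous $f\ne0$ such that the least $k$-step residual satisfies $\|r\|_2/\|b\|_2\to1$ as $h\to0$.
\end{theorem}

\begin{proof}
With $t=y-1/2$ we have $q=\frac38|t|^{-1/2}+\frac14+\frac9{16}|t|$. Also $w\in C^{1,1/2}$ and $\xi_i=0$, so $w_i-w(\mathbf x_i)=O(h^{3/2})$. By (\ref{eq:delta}), $\delta_h\le Ch^{1/2}$.

For $1\le l\le k$ let
\[
\mu_l=\max_{0\ne\phi\in H_0^1(0,1)}\frac{\int_0^1q\phi^2}{\int_0^1(\phi'^2+\pi^2l^2\phi^2)} .
\]
The maximizer $\phi_l$ is a first Sturm--Liouville eigenfunction, which we take positive in $(0,1)$, and $\mu_1>\dots>\mu_k$. The operator $Fz=(-\Delta)^{-1}(qz)$ is bounded on $H_0^1(\Omega)$ and has the eigenpairs $(\mu_l,\sin(l\pi x)\phi_l(y))$. Let $z$ be the sum of these $k$ eigenfunctions. By the Vandermonde determinant, the traces of $z,Fz,\dots,F^{k-1}z$ on $\{t=0\}$ are linearly independent. The same holds for some $z^0\in C_c^\infty(\Omega)$ close to $z$ in $H_0^1$. Take $f=-w\Delta z^0$. Then $wv^j=F^jz^0$, and $v_h^j\to v^j$ in $H_0^1$ by (\ref{eq:strang}).

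We claim that $\gamma\to0$ in (\ref{eq:expand}). Otherwise, along a subsequence, $|\gamma|$ is bounded below and $v_h/|\gamma|$ converges to a nontrivial combination $v$ of $v^0,\dots,v^{k-1}$. By (\ref{eq:apriori}), $\|Ev_h\|_0/|\gamma|$ is bounded. Test $Ev_h/|\gamma|$ with the nodal interpolant $I_h\phi$ of $\phi\in C_c^\infty(\Omega)$. By (\ref{eq:forms}) we obtain $|\mathcal E(v,\phi)|\le C\|\phi\|_{L^2}$. Hence $qv\in L^2$, and so $\int_\Omega v^2/|t|<\infty$. The map $y\mapsto v(\cdot,y)$ is continuous into $L^2(0,1)$, so the trace of $v$ on $\{t=0\}$ vanishes. This contradicts the linear independence.

Thus $p(1)\to1$ and $\|v_h\|_1\to0$, whence $(r,I_h\phi)\to\int f\phi$. On the uniform mesh, $\|I_h\phi\|_0\to\|\phi\|_{L^2}$ and $\|b\|_0\to\|f\|_{L^2}$. It follows that $\liminf\|r\|_0\ge\|f\|_{L^2}=\lim\|b\|_0$, while always $\|r\|_0\le\|b\|_0$.
\end{proof}

These results are compatible with the nearly constant iteration counts reported in \cite{RST} for unstructured meshes and rough coefficients. By Proposition \ref{pr:general}, the growth is at most of order $\log(1/h)/\log\log(1/h)$, which is hard to see on practical meshes. Also, Theorems \ref{th:mesh} and \ref{th:rough} concern the true residual, not the preconditioned residual monitored by left PGMRES.

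\section{Perspectives and future works}\label{sec:persp}
Condition (\ref{eq:sym}) gives one precise meaning to the asymptotically structured partitions proposed for study in \cite{RST}, and Theorem \ref{th:mesh} shows that a single line of asymmetric patches can destroy Euclidean optimality. When nodal values of $a$ are available, the nodal scaling avoids this restriction at no extra cost.

Several questions remain. We do not know whether the term $h$ in (\ref{eq:pcg}) is needed on general meshes, and our iteration lower bounds are planar. Graded meshes, inexact solves with $L$, and the variant in \cite{RST} that replaces $L$ by a projected Toeplitz matrix are not covered. Finally, our constants depend on $a$ and $\beta$, so the estimates are not uniform in the convection-dominated limit.

\begin{thebibliography}{99}
\bibitem{AK} O. Axelsson and J. Kar\'atson, \emph{Mesh independent superlinear PCG rates via compact-equivalent operators}, SIAM J. Numer. Anal., 45 (2007), pp. 1495--1516.
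\bibitem{BirSol} M. Sh. Birman and M. Z. Solomyak, \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}, Amer. Math. Soc. Transl. Ser. 2, 114, 1980.
\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.
\bibitem{CG} P. Concus and G. H. Golub, \emph{Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations}, SIAM J. Numer. Anal., 10 (1973), pp. 1103--1120.
\bibitem{Dauge} M. Dauge, \emph{Elliptic Boundary Value Problems on Corner Domains}, Lecture Notes in Math. 1341, Springer, 1988.
\bibitem{FKLR} F. Francesconi, J. Kar\'atson, B. Lados, and J. Rowlett, \emph{Geometry-dependent convergence bounds for Krylov methods via Laplace eigenvalues}, arXiv:2610.14946, 2026.
\bibitem{GMP} C. I. Goldstein, T. A. Manteuffel, and S. V. Parter, \emph{Preconditioning and boundary conditions without $H_2$ estimates: $L_2$ condition numbers and the distribution of the singular values}, SIAM J. Numer. Anal., 30 (1993), pp. 343--376.
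\bibitem{GPS} I. G. Graham, O. R. Pembery, and E. A. Spence, \emph{Analysis of a Helmholtz preconditioning problem motivated by uncertainty quantification}, arXiv:2005.13390, 2020.
\bibitem{Lad} M. Ladeck\'y, I. Pultarov\'a, F. Bignonnet, I. J\"odicke, J. Zeman, and L. Pastewka, \emph{Jacobi-accelerated FFT-based solver for smooth high-contrast data}, arXiv:2508.02613, 2025.
\bibitem{Landau} E. Landau, \emph{\"Uber die Einteilung der positiven ganzen Zahlen in vier Klassen nach der Mindestzahl der zu ihrer additiven Zusammensetzung erforderlichen Quadrate}, Arch. Math. Phys., 13 (1908), pp. 305--312.
\bibitem{MP} T. A. Manteuffel and S. V. Parter, \emph{Preconditioning and boundary conditions}, SIAM J. Numer. Anal., 27 (1990), pp. 656--694.
\bibitem{MS} P. Matalon and N. Spillane, \emph{Any nonincreasing convergence curves are simultaneously possible for GMRES and weighted GMRES, as well as for left and right preconditioned GMRES}, arXiv:2506.17193, 2025.
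\bibitem{Moret} I. Moret, \emph{A note on the superlinear convergence of GMRES}, SIAM J. Numer. Anal., 34 (1997), pp. 513--516.
\bibitem{NCL} H. Q. Nguyen, K. Cools, and C. V. Le, \emph{Convergence of GMRES for preconditioned weakly T-coercive operator equations with an application to operator preconditioning}, arXiv:2612.08715, 2026.
\bibitem{RST} A. Russo, S. Serra Capizzano, and C. Tablino Possio, \emph{Optimal preconditioners for Finite Element approximations of convection-diffusion equations on structured meshes}, arXiv:1209.2259, 2012; revised version in Numer. Linear Algebra Appl., 22 (2015). Statement numbers refer to the preprint.
\bibitem{SS} M. Sarkis and D. B. Szyld, \emph{Optimal left and right additive Schwarz preconditioning for minimal residual methods with Euclidean and energy norms}, Comput. Methods Appl. Mech. Engrg., 196 (2007), pp. 1612--1621.
\bibitem{Serra} S. Serra, \emph{The rate of convergence of Toeplitz based PCG methods for second order nonlinear boundary value problems}, Numer. Math., 81 (1999), pp. 461--495.
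\bibitem{ST} S. Serra Capizzano and C. Tablino Possio, \emph{Finite element matrix sequences: the case of rectangular domains}, Numer. Algorithms, 28 (2001), pp. 309--327.
\bibitem{Winther} R. Winther, \emph{Some superlinear convergence results for the conjugate gradient method}, SIAM J. Numer. Anal., 17 (1980), pp. 14--17.
\end{thebibliography}
\end{document}
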